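\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\nn}{\mathbf{n}}

\begin{document}

\title{Schauder Bases of Minimal Width for $C([0,1]^d)$ Using ReLU, Softplus and Sigmoidal Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $d\ge2$ we construct a Schauder basis for $C([0,1]^d)$ in which each basis function is a sum of two neurons. The activation may be ReLU, Softplus, any continuous sigmoidal function, or any other nonzero continuous function that tends to zero at $-\infty$. For $d=1$ three neurons suffice. We determine the least possible number exactly for ReLU (three if $d=1$, two otherwise) and for Softplus (two in every dimension). This corrects a theorem of Ganesh, Bose and Rajagopalan, extends it to all dimensions, and proves their conjecture that single ReLU functions form no basis in several variables. We also construct one smooth sigmoidal function for which single neurons do form a basis in every dimension.
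\end{abstract}

\section{Introduction}

A network with one hidden layer and activation $\sigma$ computes a function
\begin{gather}\label{eq:network}
\sum_{i=1}^{m}\alpha_i\,\sigma(w_i\cdot x+b_i),\qquad x\in[0,1]^d .
\end{gather}
We call each summand a \emph{neuron}, and we say that the sum has \emph{width at most $m$}. Such sums are dense in $C([0,1]^d)$ when $\sigma$ is continuous and sigmoidal \citep{Cybenko}, or just continuous and not a polynomial \citep{Leshno}. A Schauder basis gives more than density: every function has a unique expansion, and a better approximation is obtained by adding terms while keeping the old ones. We ask how narrow the elements of a basis can be. Let $W(\sigma,d)$ be the least $m$ such that $C([0,1]^d)$ has a Schauder basis all of whose elements have width at most $m$.

The closest earlier work is that of \citet{GBR}. Their Theorem 1 states that $1$, $x$ and the ReLU functions $r(2^nx-k)$, $r(2^nx-k-\frac12)$ form a Schauder basis for $C[0,1]$. The expansion given there is valid, but it is not unique, since $r(2^nx)=2^nx$ on $[0,1]$. We show that no other choice of single ReLU functions repairs this. Their Lemmas 1 and 2, which write Schauder's hat functions with three ReLU functions and then perturb them, do give $W(\sigma,1)\le3$ for ReLU and Softplus. For $d\ge2$ they conjecture that there is no ReLU basis, and they suggest that more layers are needed to represent general continuous functions.

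We obtain the following values of $W(\sigma,d)$.
\begin{center}
\begin{tabular}{lccl}
Activation & $d=1$ & $d\ge2$ & \\ \hline
any continuous $\sigma\not\equiv0$ with $\sigma(-\infty)=0$ & $\le3$ & $\le2$ & Theorem \ref{thm:main}\\
ReLU & $3$ & $2$ & Theorem \ref{thm:relu}\\
Softplus & $2$ & $2$ & Theorem \ref{thm:softplus}\\
one particular smooth sigmoidal function & $1$ & $1$ & Theorem \ref{thm:sigmoid}
\end{tabular}
\end{center}
Thus the conjecture holds for single ReLU functions, but a second neuron removes the obstruction and no second layer is needed. To our knowledge it was not known that $W(\sigma,d)$ is finite for any $\sigma$ when $d\ge2$.

In Lebesgue spaces, \citet{Daubechies} found a Riesz basis of $L^2[0,1]$ made of sawtooth functions. \citet{Kulbatov} and \citet{Billner} obtain Schauder bases of such ridge functions for $L^q([0,1]^d)$, $1<q<\infty$. These bases are isomorphic images of the trigonometric system. The results do not cover the supremum norm, and the sawtooth functions have unbounded width in the sense of \eqref{eq:network}.

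In approximation theory, \citet{Petrushev} and \citet{Kyriazis} construct bases whose elements combine a fixed number of shifts and dilates of a smooth, rapidly decaying function. That method relies on localization, whereas a neuron in two or more variables is constant along hyperplanes. As a by-product of our construction, the degrees in Petrushev's theorem on rational bases for $C[0,1]$ can be taken to be at most three (Theorem \ref{thm:rational}).

In Banach space theory, \citet{FPT} prove that in a separable space with the bounded approximation property, every set with dense span contains a Schauder frame. This yields expansions in single neurons, without uniqueness. We borrow two general ideas from this area. One is to split a vector into many small copies in order to control partial sums \citep{Pelczynski}. The other is to attach auxiliary vectors in unused coordinates, as in the constructions of non-negative bases by \citet{JS}, \citet{FPT} and \citet{FLT}. Our auxiliary vectors are steep neurons near the boundary of the cube. The main point is to arrange them so that a sum of arbitrarily many neurons is spread over basis functions of width two, with a basis constant that does not depend on the length of the sum.

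\section{Preliminaries}

All spaces are real. We write $K=[0,1]^d$ and $X=C(K)$, and $|w|$ is the $\ell_1$ norm of $w\in\R^d$. The spaces $c$ and $c_0$ of convergent and null sequences carry the supremum norm; recall that $c\cong c_0\cong c_0\oplus c_0$. Direct sums of subspaces are topological, and external direct sums carry the maximum norm. The ReLU and Softplus functions are
\begin{gather*}
r(t)=\max(t,0),\qquad p(t)=\ln(1+e^t).
\end{gather*}
The parameterized Softplus $p(at)/a$ has the same neurons as $p$, and it tends to $r$ uniformly on $\R$ as $a\to\infty$. A function is \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. A \emph{ridge function} is a function $g(w\cdot x)$ with $g$ continuous.

A sequence $(g_i)$ is a (Schauder) \emph{basis} for a Banach space if every vector $f$ has a unique norm convergent expansion $\sum g_i^*(f)g_i$. The supremum of the norms of the partial sum projections is finite, and is called the \emph{basis constant}. The basis is \emph{seminormalized} if the norms $\|g_i\|$ are bounded above and away from zero. A sequence of finite-dimensional subspaces $B_k$ is a \emph{decomposition} if every vector is uniquely a convergent sum $\sum f_k$ with $f_k\in B_k$. We use the following standard facts; for the first three see \citet[Sections 1.a and 1.g]{LT}.
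\begin{itemize}
\item[(F1)] For a seminormalized basis, $\sup_i\|g_i^*\|<\infty$, $\inf_{i\ne j}\|g_i-g_j\|>0$, and $g_i^*(f)\to0$ for every $f$.
\item[(F2)] For a decomposition, the maps $f\mapsto f_k$ are uniformly bounded. If the $B_k$ have bases with uniformly bounded basis constants, then these bases, listed one after another, form a basis for the space.
\item[(F3)] If $(g_i)$ is a basis and $\sum\|g_i^*\|\,\|g_i-\tilde g_i\|<1$, then $(\tilde g_i)$ is a basis.
\item[(F4)] $X$ has a basis \citep{Semadeni}.
\item[(F5)] If $\sigma$ is continuous and not a polynomial, its neurons span a dense subspace of $X$ \citep{Leshno}.
\end{itemize}

\section{Bases for a General Activation}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\sigma:\R\to\R$ be continuous and not identically zero, with $\lim_{t\to-\infty}\sigma(t)=0$. Then $C([0,1]^d)$ has a Schauder basis in which every element is a sum of two neurons if $d\ge2$, and of three neurons if $d=1$. The basis is seminormalized, and the neurons that occur in it are uniformly bounded.
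\end{theorem}

The proof has three steps. Lemma \ref{lem:embed} finds two complemented copies of $c$ in $X$ in which step sequences correspond to single neurons. Lemmas \ref{lem:chain}--\ref{lem:four} use one copy to reach width four. The other copy then lowers the width from $4$ to $1+4/2^\nu$, where
\begin{gather*}
\nu=\min(d,2).
\end{gather*}

Choose $t_0$ with $\sigma(t_0)\ne0$, and put $\kappa(t)=\sigma(t_0-t)/\sigma(t_0)$ for $t\ge0$. Then $\kappa$ is bounded and uniformly continuous, $\kappa(0)=1$, and $\kappa(t)\to0$ as $t\to\infty$.

Partition $\N=\{1,2,\dots\}$ into consecutive intervals $I_1,\{o_1\},I_2,\{o_2\},\dots$, where $I_k$ has $2^k$ elements. Let $\Gamma\subset\N^\nu$ be the union of the sets $I^\nu$ over all intervals $I$ of this partition, including the singletons. Let $c(\Gamma)$ be the space of functions on $\Gamma$ that have a limit at infinity. For $\mm\in\Gamma$ let $\chi_\mm\in c(\Gamma)$ be the indicator of $\{\nn\in\Gamma:\nn\ge\mm\}$, with the coordinatewise order. Similarly let $\chi'_m\in c$ be the indicator of $\{n\in\N:n\ge m\}$.

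For every finite sum $y=\sum\alpha_\mm\chi_\mm$ and every box $B\subset\N^\nu$, that is, every product of finite intervals, we have
\begin{gather}\label{eq:box}
\Big|\sum_{\mm\in B\cap\Gamma}\alpha_\mm\Big|\le4\|y\|.
\end{gather}
By inclusion and exclusion it is enough to see that $\sum_{\mm\le\nn}\alpha_\mm$ is a value of $y$ for every $\nn\in\N^\nu$. This is clear if $\nn\in\Gamma$. Otherwise, lower the larger coordinate of $\nn$ to the right end of the interval that contains the smaller one. This moves $\nn$ into $\Gamma$ without changing the sum.

By \eqref{eq:box} the $\chi_\mm$ are linearly independent. By counting dimensions, those with $\mm\le(o_k,\dots,o_k)$ span all functions that are constant on $\{\nn\ge(o_k,\dots,o_k)\}$. Hence the $\chi_\mm$ span a dense subspace of $c(\Gamma)$. The case $\nu=1$ gives the same facts for the $\chi'_m$.

\begin{lemma}\label{lem:embed}
There are numbers $a_n>0$ such that the rules
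\begin{gather*}
J\chi_\mm=\kappa(a_{m_1}x_1+\dots+a_{m_\nu}x_\nu),\qquad J'\chi'_m=\kappa(a_m(1-x_1))
\end{gather*}
define isomorphic embeddings $J:c(\Gamma)\to X$ and $J':c\to X$, and $X=U_0\oplus J(c(\Gamma))\oplus J'(c)$ for some closed subspace $U_0$.
\end{lemma}

\begin{proof}
Write $\min\mm$ for the smallest coordinate of $\mm$. Choose a decreasing sequence $\eta_n>0$ with $\sum_{\mm\in\Gamma}\eta_{\min\mm}\le\frac1{100}$; then also $\sum\eta_n\le\frac1{100}$. Choose a decreasing sequence $\tau_n>0$ such that $|\kappa(s)-\kappa(t)|\le\eta_n$ whenever $|s-t|\le2\tau_n$. Starting from $z_0=\frac12$, choose $a_n$ and then $z_n$ so that
\begin{gather}\label{eq:scales}
|\kappa(t)|\le\eta_n\ \text{ for } t\ge a_nz_{n-1},\qquad 0<z_n<\tfrac12z_{n-1},\qquad a_nz_n\le\tau_n .
\end{gather}

Let $x\in K$ have positive coordinates, and for $i\le\nu$ let $n_i$ be the least $n\ge1$ with $z_n<x_i$. If $m<n_i$ then $a_mx_i\le\tau_m$, and if $m>n_i$ then $a_mx_i\ge a_mz_{m-1}$. So, up to an error of at most $\eta_{\min\mm}$, the number $J\chi_\mm(x)$ equals $0$ if $\mm\not\le\nn$, and equals $\kappa\big(\sum_{i:\,m_i=n_i}a_{n_i}x_i\big)$ if $\mm\le\nn$. The last expression is constant on each of at most four boxes that partition $\{\mm\le\nn\}$. Applying \eqref{eq:box} to these boxes and to single points gives
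\begin{gather*}
|Jy(x)|\le\big(16\sup|\kappa|+\tfrac4{100}\big)\|y\|
\end{gather*}
for finite sums $y$. By continuity this holds on all of $K$, so $J$ extends to a bounded operator. The same argument applies to $J'$.

Define $R:X\to c(\Gamma)$ and $R':X\to c$ by
\begin{gather*}
Rf(\nn)=f(z_{n_1},\dots,z_{n_\nu},0,\dots,0),\qquad R'f(n)=f(1-z_n,0,\dots,0).
\end{gather*}
By \eqref{eq:scales}, both $RJ\chi_\mm-\chi_\mm$ and $R'J\chi_\mm$ have norm at most $\eta_{\min\mm}$. Likewise both $R'J'\chi'_m-\chi'_m$ and $RJ'\chi'_m$ have norm at most $\eta_m$. By \eqref{eq:box}, the composition of $(y,y')\mapsto Jy+J'y'$ with $f\mapsto(Rf,R'f)$ is within $\frac8{100}$ of the identity of $c(\Gamma)\oplus c$. It is therefore invertible, and the lemma follows with $U_0=\ker R\cap\ker R'$.
\end{proof}

We next describe the device that breaks up a long sum of neurons. Given integers $n,L\ge1$, let $Y$ be the space of functions on $\{1,\dots,n+1\}\times\{1,\dots,L\}$ with the supremum norm. We call $\{j\}\times\{1,\dots,L\}$ the $j$th row. For $1\le j\le n$ let $s_{j,l}$ be the indicator of $\{j\}\times\{l,\dots,L\}$. Let $s_{n+1,l}$ be the indicator of the single point $(n+1,l)$, and let $s_{0,l}=0$. Put
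\begin{gather*}
y_{j,l}=s_{j,l}-\tfrac12s_{j-1,l}\quad(1\le j\le n+1),\qquad
\bar s=\sum_{l=1}^Ls_{n+1,l},\qquad
\lambda(y)=\frac1L\sum_{l=1}^Ly(n+1,l).
\end{gather*}
Note that $\|\lambda\|=\|\bar s\|=\lambda(\bar s)=1$.

\begin{lemma}\label{lem:chain}
The vectors $y_{j,l}$, ordered first by $l$ and then by $j$, form a normalized basis for $Y$ with basis constant at most $7$. Given $h_1,\dots,h_n\in X$, define $A:Y\to X$ by $Ay_{j,l}=2^{n+1-j}h_j/L$ for $j\le n$ and $Ay_{n+1,l}=0$. Then
\begin{gather}\label{eq:chain}
\Big\|Ay-\lambda(y)\sum_{j=1}^nh_j\Big\|\le\Big(\frac{2^{n+1}}L\sum_{j=1}^n\|h_j\|\Big)\|y\|\qquad(y\in Y).
\end{gather}
\end{lemma}

\begin{proof}
If $y=\sum\alpha_{j,l}y_{j,l}$, then
\begin{gather}\label{eq:coords}
y(n+1,l)=\alpha_{n+1,l},\qquad y(j,l)=\sum_{m\le l}\big(\alpha_{j,m}-\tfrac12\alpha_{j+1,m}\big)\quad(j\le n).
\end{gather}
Hence $|\alpha_{j,l}|\le\frac12|\alpha_{j+1,l}|+2\|y\|$, and downward induction on $j$ gives $|\alpha_{j,l}|\le4\|y\|$. So the $y_{j,l}$ are independent, and there are $\dim Y$ of them. By \eqref{eq:coords}, every nonzero value of the sum of all terms with $l\le l_0$ is a value of $y$. A sum of terms that share one value of $l$ has norm at most $\frac32\cdot4\|y\|$. This gives the constant $7$.

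Put $\Sigma_j=\sum_l\alpha_{j,l}$. By \eqref{eq:coords}, $\Sigma_{n+1}=L\lambda(y)$ and $\Sigma_j=\frac12\Sigma_{j+1}+y(j,L)$. Therefore $|\Sigma_j-2^{j-n-1}L\lambda(y)|\le2\|y\|$. Substituting in $Ay=L^{-1}\sum_{j\le n}2^{n+1-j}\Sigma_jh_j$ gives \eqref{eq:chain}.
\end{proof}

The right side of \eqref{eq:chain} tends to zero as $L\to\infty$, while the basis constant stays bounded. We now use one such space for each element of a given basis. We write $y_{j,l}$, $\bar s$ and $\lambda$ in each of these spaces without an extra index.

\begin{lemma}\label{lem:blocks}
Let $U\subset X$ be a closed subspace with a normalized basis $(u_k)$. Let $Y_1,Y_2,\dots$ be spaces as above, with arbitrary parameters $n_k,L_k$, and identify their index sets with consecutive intervals that partition $\N$, so that $Y_k\subset c_0$. Then the vectors
\begin{gather}\label{eq:blocks}
(\lambda(y_{j,l})u_k,\ y_{j,l})\quad(y_{j,l}\in Y_k),\qquad\text{followed by}\quad(0,\bar s)\quad(\bar s\in Y_k),
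\end{gather}
listed for $k=1,2,\dots$, form a seminormalized basis for $U\oplus c_0$ with basis constant at most $C_0$. Suppose further that the linear maps $A_k:Y_k\to X$ satisfy
\begin{gather}\label{eq:tolerance}
\|A_ky-\lambda(y)u_k\|\le2^{-k}\eta\|y\|\qquad(y\in Y_k).
\end{gather}
Then there is an operator $\Delta:U\oplus c_0\to X$ of norm at most $C_0\eta$ that maps the vectors \eqref{eq:blocks} to $A_ky_{j,l}-\lambda(y_{j,l})u_k$ and to $0$, respectively. The constant $C_0$ depends only on $(u_k)$.
\end{lemma}

\begin{proof}
The spaces $\R u_k\oplus Y_k$ form a decomposition of $U\oplus c_0$, whose partial sum projections are bounded by the basis constant of $(u_k)$. The map $(y,t)\mapsto(\lambda(y)u_k,y+t\bar s)$ from $Y_k\oplus\R$ to $\R u_k\oplus Y_k$ has norm at most $2$. Its inverse sends $(\alpha u_k,y')$ to $(y'-t\bar s,t)$ with $t=\lambda(y')-\alpha$, and has norm at most $3$. The first claim follows from Lemma \ref{lem:chain} and (F2). Moreover, every $\omega\in U\oplus c_0$ is uniquely a sum $\sum_k(\lambda(y_k)u_k,y_k+t_k\bar s)$ with $y_k\in Y_k$, and $\|y_k\|\le C_0\|\omega\|$. Put $\Delta\omega=\sum_k(A_ky_k-\lambda(y_k)u_k)$.
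\end{proof}

\begin{lemma}\label{lem:four}
Suppose that $X=U\oplus J'(c_0)\oplus M$, where $U$ is infinite-dimensional and has a basis. Then $X=V\oplus M$, where $V$ has a seminormalized basis whose elements are sums of four neurons. These neurons are uniformly bounded.
\end{lemma}

\begin{proof}
Let $(u_k)$ be a normalized basis for $U$. The map $(u,y,f)\mapsto u+J'y+f$ is an isomorphism of $U\oplus c_0\oplus M$ onto $X$. Fix $\eta\in(0,1)$ so small that it remains one after any perturbation of norm at most $C_0\eta$.

Our $\sigma$ is not a polynomial. By (F5), for each $k$ there are neurons $h_1,\dots,h_{n_k}$ whose sum is within $2^{-k-1}\eta$ of $u_k$. By inserting zero neurons we may assume that $n_k$ is even and that $h_j=0$ for odd $j$. Choose $L_k$ so that the constant in \eqref{eq:chain} is at most $2^{-k-1}\eta$. The resulting map $A_k$ satisfies \eqref{eq:tolerance}. Each $A_ky_{j,l}$ is a neuron of norm at most $1$, and it is zero for odd $j$.

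Place the rows of $Y_k$ in $\N$ one after another, the odd rows with $l$ increasing and the even rows with $l$ decreasing. Apply Lemma \ref{lem:blocks}, and let $V$ be the image of $U\oplus c_0$ under $(u,y)\mapsto u+J'y+\Delta(u,y)$. Then $X=V\oplus M$, and $V$ has a seminormalized basis consisting of the functions
\begin{gather*}
J'y_{j,l}+A_ky_{j,l}\qquad\text{and}\qquad J'\bar s .
\end{gather*}
The indicator of a finite interval is a difference of two of the $\chi'_m$, and each $J'\chi'_m$ is a neuron. So $J'\bar s$ is a sum of two neurons and $J'y_{j,l}$ is a sum of four. This settles the case of odd $j$. For even $j$ the supports of $s_{j-1,l}$ and $s_{j,l}$ are adjacent intervals, so $J'y_{j,l}$ is a sum of three neurons, and $A_ky_{j,l}$ is the fourth. All these neurons have norm at most $\frac32\sup|\kappa|$.
\end{proof}

We can now prove Theorem \ref{thm:main}. The remaining idea is that a mixed difference of a $2$-periodic array in $\nu$ variables involves $2^\nu$ different entries, and is the same at every point up to sign.

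\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Splitting the space.} Let $G_k\subset c(\Gamma)$ be the space of functions supported on $I_k^\nu$, and put $e_k=\chi_{(o_k,\dots,o_k)}$. Let $H$ consist of the functions in $c(\Gamma)$ that vanish on $I_1^\nu$ and are constant on each set $\{o_k\}^\nu\cup I_{k+1}^\nu$. Then $(e_k)$ is a basis for $H$, and $c(\Gamma)$ is the direct sum of $H$ and the $c_0$-sum of the $G_k$. Define $\beta_k\in G_k$ and a functional $\mu_k$ by
\begin{gather*}
\beta_k(\nn)=(-1)^{|\nn|}\quad(\nn\in I_k^\nu),\qquad
\mu_k(y)=2^{-k\nu}\sum_{\nn\in I_k^\nu}(-1)^{|\nn|}y(\nn).
\end{gather*}
Since $\|\beta_k\|=\|\mu_k\|=\mu_k(\beta_k)=1$, we have $c(\Gamma)=B\oplus N\oplus H$, where $B\cong c_0$ is the closed span of the $\beta_k$ and $N$ is the $c_0$-sum of the spaces $G_k\cap\ker\mu_k$. By Lemma \ref{lem:embed}, $X=U\oplus J'(c_0)\oplus M$ with
\begin{gather*}
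U=U_0\oplus J(B)\oplus\R J'\chi'_1,\qquad M=J(N)\oplus J(H).
\end{gather*}
Now $U\cong U_0\oplus c\cong U_0\oplus c(\Gamma)\oplus c\cong X$, so $U$ has a basis by (F4). Lemma \ref{lem:four} gives $X=V\oplus M$ and a seminormalized basis $(v_k)$ for $V$ whose elements have width at most four.

\emph{An intermediate basis.} Put $F_k=G_k\oplus\R e_k$. This space has the basis consisting of the $\chi_\mm$, $\mm\in I_k^\nu$, in lexicographic order, followed by $e_k$. Its basis constant is at most $8$ by \eqref{eq:box}, because every value of a proper partial sum is a sum of coefficients over at most two boxes.

The spaces $\R v_k\oplus J(F_k\cap\ker\mu_k)$ form a decomposition of $X=V\oplus J(N)\oplus J(H)$. Extend the functionals $v_k^*$ by zero on $M$, and put $Df=\sum_kv_k^*(f)J\beta_k$. By (F1) this is a bounded operator on $X$. Fix $\varepsilon>0$ with $\varepsilon\|D\|<1$. The maps
\begin{gather*}
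y\longmapsto\mu_k(y)v_k+\varepsilon J\big(y-\mu_k(y)\beta_k\big)
\end{gather*}
are isomorphisms of $F_k$ onto the spaces of this decomposition, and they and their inverses are bounded uniformly in $k$. Composing them with the invertible operator $\mathrm{Id}+\varepsilon D$ gives the maps
\begin{gather*}
\Phi_ky=\mu_k(y)v_k+\varepsilon Jy\qquad(y\in F_k).
\end{gather*}
Consequently every $f\in X$ is uniquely a sum $\sum_k\Phi_ky_k(f)$ with $y_k(f)\in F_k$, and $\|y_k(f)\|\le C_1\|f\|$ for a constant $C_1$. By (F2) the functions $\Phi_k\chi_\mm$ and $\Phi_ke_k$ form a seminormalized basis for $X$.

\emph{Lowering the width.} Group the four neurons of $v_k$ so that
\begin{gather*}
v_k=\sum_{\omega\in\{0,1\}^\nu}(-1)^{|\omega|}h_{k,\omega},
\end{gather*}
where each $h_{k,\omega}$ is a sum of $4/2^\nu$ neurons. The $h_{k,\omega}$ are uniformly bounded. Define $E_k:F_k\to X$ by
\begin{gather*}
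E_k\chi_\mm=2^{-k\nu}h_{k,\,\mm\bmod2}\quad(\mm\in I_k^\nu),\qquad E_ke_k=0 .
\end{gather*}
The indicator $\delta_\nn$ of a point $\nn\in I_k^\nu$ equals $\sum(-1)^{|\omega|}(\chi_{\nn+\omega}-e_k)$, summed over those $\omega\in\{0,1\}^\nu$ with $\nn+\omega\in I_k^\nu$. If no coordinate of $\nn$ is the last element of $I_k$, then every $\omega$ occurs, and
\begin{gather*}
E_k\delta_\nn=2^{-k\nu}(-1)^{|\nn|}v_k=\mu_k(\delta_\nn)v_k .
\end{gather*}
There are at most $\nu2^{k(\nu-1)}$ other points $\nn$, and for each of them $E_k\delta_\nn$ and $\mu_k(\delta_\nn)v_k$ have norm $O(2^{-k\nu})$. Since also $\mu_k(e_k)=0$, there is a constant $C_2$ with
\begin{gather*}
\|E_ky-\mu_k(y)v_k\|\le C_22^{-k}\|y\|\qquad(y\in F_k).
\end{gather*}
Choose $k_0$ with $C_1C_22^{-k_0}<1$. Then the operator
\begin{gather*}
f\longmapsto f+\sum_{k>k_0}\big(E_ky_k(f)-\mu_k(y_k(f))v_k\big)
\end{gather*}
is invertible. It maps the intermediate basis to a seminormalized basis whose elements with $k>k_0$ are
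\begin{gather*}
\varepsilon J\chi_\mm+2^{-k\nu}h_{k,\,\mm\bmod2}\qquad\text{and}\qquad\varepsilon Je_k .
\end{gather*}
Each of these is a sum of at most $1+4/2^\nu$ uniformly bounded neurons. This number is $2$ if $d\ge2$ and $3$ if $d=1$.

The closed span of these elements has finite codimension. By (F5), finitely many neurons map to a basis of the quotient space. Putting them in place of the elements with $k\le k_0$ completes the proof.
\end{proof}

\emph{Remarks:} No smoothness, monotonicity or rate of decay is required of $\sigma$. If $\sigma$ is continuous and nonconstant with a finite nonzero limit at $-\infty$, as $\tanh$ is, the theorem applies to $\sigma-\sigma(-\infty)$. The same widths then suffice if each basis function is allowed an additive constant.

The proof used only three properties of the set of neurons: it is closed under scalar multiples, it has dense span, and it contains the functions of Lemma \ref{lem:embed} for some continuous $\kappa$ with $\kappa(0)=1$ and $\kappa(\infty)=0$.

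\section{ReLU Basis}

For the ReLU function, Theorem \ref{thm:main} is sharp in every dimension.

\begin{theorem}\label{thm:relu}
$W(r,1)=3$, and $W(r,d)=2$ for every $d\ge2$.
\end{theorem}

The harder lower bound is the one in a single variable.

\begin{lemma}\label{lem:two}
Every basis for $C[0,1]$ has infinitely many elements that are not the sum of an affine function and two ReLU neurons.
\end{lemma}

\begin{proof}
Suppose that $(g_i)$ is a basis for which this fails. Since $r(-t)=r(t)-t$, for all $i>n_0$ the function $g_i$ is an affine function plus $\alpha_ir(x-s_i)-\beta_ir(x-t_i)$, with real $\alpha_i,\beta_i,s_i,t_i$.

Let $\mathcal F$ be the space of differences of convex functions on $\R$ that vanish outside $(0,1)$. The map $F\mapsto F''$ is a linear bijection from $\mathcal F$ onto the space of finite signed measures $\mu$ on $[0,1]$ that annihilate the affine functions. Its inverse is $F(t)=\int r(x-t)\,d\mu(x)$. For $n\ge n_0$ put
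\begin{gather*}
\mathcal F_n=\{F\in\mathcal F:\ \alpha_iF(s_i)=\beta_iF(t_i)\text{ for all }i>n\}.
\end{gather*}
A function $F\in\mathcal F$ lies in $\mathcal F_n$ exactly when $F''$ annihilates every $g_i$ with $i>n$, that is, when $F''\in\operatorname{span}(g_1^*,\dots,g_n^*)$. So $\mathcal F_n$ is finite-dimensional. Also, the space $\mathcal A=\{F'':F\in\bigcup_n\mathcal F_n\}$ has codimension at most $2$ in the span of all the $g_i^*$. As the $g_i^*$ separate points, the functions annihilated by $\mathcal A$ form a space of dimension at most $2$.

The identity $\max(F_1-F_2,G_1-G_2)=\max(F_1+G_2,G_1+F_2)-(F_2+G_2)$ shows that $\mathcal F$ is closed under maxima and minima. It is therefore closed under the pointwise median of three functions. The median of three numbers commutes with multiplication by every real number, including negative ones. Hence each $\mathcal F_n$ is closed under medians too.

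Since $\mathcal A\ne\{0\}$, there are $F\in\bigcup_n\mathcal F_n$ and an open interval $I\subset(0,1)$ on which $F>0$. Let $G\in\bigcup_n\mathcal F_n$, and take $n$ with $F,G\in\mathcal F_n$. If $G/F$ is not constant on $I$, its range contains an interval $[a,b]$ with $a<b$. On $I$ we have
\begin{gather*}
\operatorname{med}(G,aF,\tau F)=F\cdot\operatorname{med}(G/F,a,\tau)\qquad(a<\tau<b).
\end{gather*}
These elements of $\mathcal F_n$ are linearly independent, because the functions $u\mapsto\min(u,\tau)$ are independent on $[a,b]$. This is impossible, so every such $G$ is a constant multiple of $F$ on $I$. It follows that $\mathcal A$ annihilates every continuous function with compact support in $I$ that is annihilated by $F''$. These functions form an infinite-dimensional space, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
By Theorem \ref{thm:main} and Lemma \ref{lem:two}, it remains to exclude a basis of single neurons. After rescaling, its elements would be $g_i=r(w_i\cdot x+b_i)$ with $\max_K(w_i\cdot x+b_i)=1$. Those with $|w_i|<4$ form a relatively compact set by the Arzel\`a--Ascoli theorem, so by (F1) there are only finitely many of them. All the others vanish on $K'=[\frac14,\frac34]^d$, since $w_i\cdot x+b_i\le1-|w_i|/4$ there. Then $C(K')$ would be finite-dimensional.
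\end{proof}

\emph{Remarks:} Both lower bounds allow finitely many exceptional basis functions. They therefore exclude the systems in Theorems 1 and 2 of \citet{GBR}, together with all their subsystems and reorderings.

\section{Softplus Basis}

The difference of two Softplus functions of different sharpness can be a localized bump. This saves one neuron in dimension one.

\begin{theorem}\label{thm:softplus}
$W(p,d)=2$ for every $d\ge1$.
\end{theorem}

We first prove the upper bound that Theorem \ref{thm:main} does not supply.

\begin{lemma}\label{lem:bump}
$W(p,1)\le2$.
\end{lemma}

\begin{proof}
Let $\psi(t)=(p(\gamma t)-r(\gamma t))/\ln2=\ln(1+e^{-\gamma|t|})/\ln2$. Every function $\psi(wx+b)$ is a uniform limit of sums of two Softplus neurons, and so are $1$ and $x$. Fix $\gamma$ so large that $\sum_{i\in\mathbb Z\setminus\{0\}}\psi(|i|-\frac12)\le\frac14$. The continuous periodic function $\Theta(t)=\sum_{i\in\mathbb Z}\psi(t-i)$ then satisfies $0<\Theta\le\frac54$ and $\Theta(0)\ge1$. So we can fix $q$ with $\sup|1-\Theta/\Theta(0)|<q<1$. Put $\psi_N=\max(\psi-\psi(\sqrt N),0)$, and note that $N\sup|\psi-\psi_N|\to0$.

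Let $Z\subset[0,1]$ be finite with $0,1\in Z$. Let $Z_N$ be the set of points $i/N\in[0,1]$ at distance more than $N^{-1/2}$ from $Z$. The bumps $\psi_N(N(x-z))$, $z\in Z_N$, vanish on $Z$. For large $N$, diagonal dominance shows that their combination $g$ with coefficients $\alpha_z$ satisfies
\begin{gather*}
\tfrac12\max|\alpha_z|\le\max_{Z_N}|g|\le\|g\|\le\tfrac54\max|\alpha_z| .
\end{gather*}
Hence their basis constant is at most $\frac52$, and so is the norm of the projection $Q_N$ onto their span that interpolates on $Z_N$.

Suppose that $f\in C[0,1]$ vanishes on $Z$, and put $f_N(x)=\Theta(0)^{-1}\sum_{z\in Z_N}f(z)\psi_N(N(x-z))$. Extend $f$ by zero to $\R$. Replacing $\psi_N$ by $\psi$ and summing over all $z\in\mathbb Z/N$ changes $f_N$ by $o(1)$. By uniform continuity of $f$ and the decay of $\psi$, it follows that $f_N(x)=f(x)\Theta(Nx)/\Theta(0)+o(1)$ uniformly. In particular $f-f_N=o(1)$ on $Z_N$, so $\|Q_Nf-f_N\|\to0$. As the $Q_N$ are uniformly bounded, on any fixed finite-dimensional space of functions vanishing on $Z$ we have
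\begin{gather}\label{eq:contract}
\|f-Q_Nf\|\le q\|f\|\qquad\text{for all large }N .
\end{gather}

Let $(\varphi_i)$ be dense in $C[0,1]$, and let $P_0$ be linear interpolation at $0$ and $1$. Suppose that $P_k$ is a projection defined by interpolation on a finite set $Z$, and let $\Lambda$ be piecewise linear interpolation on $Z$. Choose $N=N_k$ so large that \eqref{eq:contract} holds on the range of $\Lambda-P_k$ and for the functions $\varphi_i-P_k\varphi_i$, $i\le k$. Put $P_{k+1}=P_k+Q_N(\mathrm{Id}-P_k)$. This is the projection that interpolates on $Z\cup Z_N$ from the span of the old range and the new bumps. Since
\begin{gather*}
\mathrm{Id}-P_{k+1}=(\mathrm{Id}-Q_N)(\mathrm{Id}-P_k)=(\mathrm{Id}-Q_N)(\mathrm{Id}-\Lambda)+(\mathrm{Id}-Q_N)(\Lambda-P_k),
\end{gather*}
we have $P_k\varphi_i\to\varphi_i$ for each $i$, and $\|\mathrm{Id}-P_{k+1}\|\le7+q(2+\|\mathrm{Id}-P_k\|)$. So the $P_k$ are bounded in terms of $q$ alone, and $P_kf\to f$ for every $f$. The nodes and the ranges are nested, so $P_jP_k=P_{\min(j,k)}$.

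By (F2), the functions $1$, $x$ and the successive bumps form a basis. Its coefficient functionals are bounded in terms of $q$ alone. We may therefore choose the $N_k$ so large that (F3) allows every $\psi_{N_k}$ to be replaced by $\psi$. A second use of (F3) replaces each basis function by a sum of two Softplus neurons.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:softplus}]
By Theorem \ref{thm:main} and Lemma \ref{lem:bump}, it remains to exclude a basis of single neurons. After normalization its elements would be $g_i=g_{w_i,m_i}$, where
\begin{gather*}
g_{w,m}(x)=\frac{p(m-\ell_w(x))}{p(m)},\qquad\ell_w(x)=\max_{x'\in K}w\cdot(x'-x).
\end{gather*}
We use the elementary bounds $0<p'\le\min(1,p)$, $t\le p(t)\le e^t$ and $p(t)\ge\frac12\min(1,e^t)$.

If $m\ge|w|/8$, then $|\nabla g_{w,m}|\le8$. By (F1) and the Arzel\`a--Ascoli theorem, only finitely many $g_i$ are of this kind. If $m<|w|/8$, then on $K'=[\frac14,\frac34]^d$, where $\ell_w\ge|w|/4$, we have
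\begin{gather}\label{eq:decay}
0\le g_{w,m}\le2\max(1,e^m)e^{-|w|/4}\le2e^{-|w|/8}.
\end{gather}
Since $\ln p$ is $1$-Lipschitz and $0<g_{w,m}\le1$, we have $\|g_{w,m}-g_{w',m'}\|\le|w-w'|+2|m-m'|$. Also $g_{w,m}\to e^{-\ell_w}$ as $m\to-\infty$, uniformly in $w$ and $x$. For fixed $\delta>0$, the functions with $|w|\le\rho$ and $m\le\rho$ can thus be covered by $O(\rho^{d+1})$ sets of diameter less than $\delta$. By (F1), only $O(\rho^{d+1})$ indices have $|w_i|\le\rho$. Together with \eqref{eq:decay} this gives $\sum_i\|g_i\|_{C(K')}<\infty$.

The restriction map $f\mapsto\sum g_i^*(f)g_i|_{K'}$ is therefore compact. This is impossible, because it maps $X$ onto the infinite-dimensional Banach space $C(K')$.
\end{proof}

Again finitely many exceptional elements make no difference, so the system in Theorem 3 of \citet{GBR} is not a basis either.

\section{Sigmoidal Basis}

Theorem \ref{thm:main} covers every continuous sigmoidal function. For a specially chosen one, a single neuron is enough.

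\begin{theorem}\label{thm:sigmoid}
There is an infinitely differentiable sigmoidal function $\sigma$ such that, for every $d\ge1$, the space $C([0,1]^d)$ has a Schauder basis of the form $(\sigma(w_i\cdot x+b_i))_{i\ge1}$.
\end{theorem}

The work lies in finding a basis of ridge functions. We use Lemma \ref{lem:blocks} again, but now the function that represents $y_{j,l}$ must be a ridge function with the same direction as $Ay_{j,l}$. The next lemma makes this possible.

Let $d\ge2$, and let $T\subset(0,1)$ be finite. We call $\theta_1,\dots,\theta_n\in\{1\}\times\R^{d-1}$ \emph{generic for $T$} if two conditions hold. First, any $d$ of them are linearly independent. Second, a system $\theta_{i_s}\cdot x=t_s$, $0\le s\le d$, has no solution when the $i_s$ are distinct and the $t_s\in T$ are not all equal. Both conditions follow from the nonvanishing of finitely many determinants, each a nonzero polynomial in the free coordinates of the $\theta_i$. For the second condition, this is because the matrix with rows $(\theta_{i_s},t_s)$ has two independent fixed columns and $d-1$ free ones. Generic tuples are therefore dense.

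\begin{lemma}\label{lem:star}
Let $\theta_1,\dots,\theta_n$ be generic for $T$. There are arbitrarily small $\delta_1,\dots,\delta_n>0$ such that the ridge functions
\begin{gather*}
\rho_iy(x)=\sum_{t\in T}y(t)\max\big(0,\,1-|\theta_i\cdot x-t|/\delta_i\big),\qquad y\in\ell_\infty(T),
\end{gather*}
satisfy $\rho_iy(t,0,\dots,0)=y(t)$ for $t\in T$, and for all $y_1,\dots,y_n\in\ell_\infty(T)$,
\begin{gather*}
\Big\|\sum_{i=1}^n\rho_iy_i\Big\|\le(2d+3)\max_{m\le n}\Big\|\sum_{i=1}^my_i\Big\| .
\end{gather*}
\end{lemma}

\begin{proof}
Choose $\gamma\ge1$ such that $\max_i|\theta_i\cdot x|\le\gamma\max_{i\in S}|\theta_i\cdot x|$ for all $x\in\R^d$ and all sets $S$ of $d$ indices. Put $\delta_{i+1}=\delta_i/(n\gamma)$. Call $i$ \emph{active} at $x\in K$ if $|\theta_i\cdot x-t|<\delta_i$ for some $t\in T$. If $\delta_1$ is small enough, this $t$ is unique, which gives the interpolation property. By genericity and compactness of $K$, a small $\delta_1$ also ensures that whenever more than $d$ indices are active at a point, they all have the same $t$.

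Let $\Sigma$ be the maximum on the right side, so that $\|y_i\|\le2\Sigma$. If at most $d$ indices are active at $x$, the sum at $x$ is at most $2d\Sigma$ in absolute value. Otherwise let $t$ be their common value, and let $i_0$ be the $d$th largest active index. We have $\theta_i\cdot x-t=\theta_i\cdot(x-(t,0,\dots,0))$ for every $i$. Taking for $S$ the $d$ largest active indices gives $|\theta_i\cdot x-t|\le\gamma\delta_{i_0}\le\delta_i/n$ for $i<i_0$. So the terms with $i<i_0$ add up to $\sum_{i<i_0}y_i(t)$, with an error of at most $2\Sigma$. At most $d$ other terms are nonzero, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:ridge}
$C([0,1]^d)$ has a Schauder basis of ridge functions.
\end{lemma}

\begin{proof}
By (F4) we may assume that $d\ge2$. It suffices to treat $X_0=\{f\in X:f(0)=0\}$, since we can then add the constant function. Define $R:X_0\to c_0$ by $Rf(m)=f(2^{-m},0,\dots,0)$, and let $U=\ker R$. Bumps with disjoint supports give a bounded right inverse of $R$, so $X\cong U\oplus c_0\oplus\R\cong U\oplus c_0$. Disjoint bumps also span a copy of $c_0$ inside $U$. By Sobczyk's theorem, a copy of $c_0$ in a separable space is complemented \citep[Theorem 2.f.5]{LT}. Hence $U\cong U\oplus c_0\cong X$, and $U$ has a normalized basis $(u_k)$. Let $C_0$ be as in Lemma \ref{lem:blocks}. Let $\eta>0$ be a small number, depending only on $C_0$ and $d$, to be fixed at the end.

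We choose the spaces $Y_k$ inductively. Identify the coordinate $m$ of $c_0$ with the number $2^{-m}$, so that $Y_k=\ell_\infty(T_k)$ for a set $T_k$ of consecutive powers of $\frac12$. Let $t_k^+$ and $t_k^-$ be its largest and smallest elements. The number $t_k^+$ is known before $Y_k$ is chosen, and so is the set of directions
\begin{gather*}
\mathcal D_k=\{(1,\theta'):\ \text{all coordinates of }\theta'\text{ are negative and }|\theta'|<t_k^+/4\}.
\end{gather*}
For $q\ge1$ the powers $(\theta\cdot x)^q$, $\theta\in\mathcal D_k$, span the homogeneous polynomials of degree $q$, as one sees by expanding in $\theta'$. So $u_k$ is within $2^{-k-2}\eta$ of a finite sum of functions $h_j=\alpha_j(\theta_j\cdot x)^{q_j}$ with $\theta_j\in\mathcal D_k$ and $q_j\ge1$. Choose $L_k$ so that the constant in \eqref{eq:chain} is at most $2^{-k-2}\eta$. This fixes $Y_k$ and $T_k$.

Assign a direction in $\mathcal D_k$ to each vector of the $k$th block \eqref{eq:blocks}, so that these directions are generic for $T_k$. For $j\le n_k$ take the direction $\theta_{j,l}$ assigned to $y_{j,l}$ close to $\theta_j$, and define $A_k:Y_k\to X_0$ by
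\begin{gather*}
A_ky_{j,l}=2^{n_k+1-j}\alpha_j(\theta_{j,l}\cdot x)^{q_j}/L_k\quad(j\le n_k),\qquad A_ky_{n_k+1,l}=0 .
\end{gather*}
If the directions are close enough, \eqref{eq:tolerance} holds by continuity. Apply Lemma \ref{lem:star} to these directions, in the order of \eqref{eq:blocks}, with all $\delta_i<t_k^-/4$. The functions $\rho_iy$ then vanish outside the slab $\frac34t_k^-<x_1<\frac32t_k^+$. These slabs are disjoint, because $t_{k+1}^+=t_k^-/2$.

Define $S$ on the basis \eqref{eq:blocks} by sending the $i$th vector $(u,y)$ of each block to the function $\rho_iy$ of that block. By Lemma \ref{lem:star} and the disjointness of the slabs, $S$ extends to an operator $U\oplus c_0\to X_0$ of norm at most $C=2C_0(2d+3)$, and $RS(u,y)=y$. Put $\varepsilon=1/(2C)$ and
\begin{gather*}
\Psi(u,y)=u+\varepsilon S(u,y).
\end{gather*}
The map $u\mapsto\Psi(u,0)$ sends $U$ to $U$ and is within $\frac12$ of the identity. For $f\in X_0$, the equation $\Psi(u,y)=f$ forces $y=Rf/\varepsilon$. Then $f-\Psi(0,y)\in U$, and this determines $u$. So $\Psi$ is an isomorphism onto $X_0$, and $\|\Psi^{-1}\|$ is bounded in terms of $C$ alone.

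We can therefore fix $\eta$ in advance so that $C_0\eta\|\Psi^{-1}\|<1$. With $\Delta$ from Lemma \ref{lem:blocks}, the operator $\Psi+\Delta$ is an isomorphism onto $X_0$. It maps the basis \eqref{eq:blocks} to the functions $A_ky_{j,l}+\varepsilon\rho_iy_{j,l}$ and $\varepsilon\rho_i\bar s$. Each of these is a ridge function in its assigned direction.
\end{proof}

We finish with the device of \citet{MP}, which stores countably many profiles in one activation.

\begin{proof}[Proof of Theorem \ref{thm:sigmoid}]
Let $(\pi_m)_{m\ge1}$ list the polynomials with rational coefficients. Take a smooth $\xi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Take a smooth $\sigma_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Choose $\varepsilon_m>0$ with $\varepsilon_m\max_{[-2,2]}|\pi_m|\le1/m$, and put
\begin{gather*}
\sigma(t)=\sigma_0(t)+\sum_{m\ge1}\varepsilon_m\,\xi(t+4m)\,\pi_m(t+4m).
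\end{gather*}
This function is smooth and sigmoidal. If $|w|\le1$, then $\sigma(w\cdot x-4m)=\varepsilon_m\pi_m(w\cdot x)$ on $K$. So every ridge function on $K$ is a uniform limit of single neurons. The theorem follows from Lemma \ref{lem:ridge} and (F3).
\end{proof}

\section{Applications}

\citet{GBR} consider a pyramidal function that is not a finite sum of ReLU neurons, and they hope to extend this obstruction to countable sums. The frame theorem of \citet{FPT} already shows that countable expansions exist. Our basis shows that they can be made unique by tying the outer weights in pairs.

\begin{theorem}\label{thm:series}
Let $d\ge2$, and let $\sigma$ be as in Theorem \ref{thm:main}. There is a fixed sequence of neurons $(h_i)$ such that every $f\in C([0,1]^d)$ has exactly one uniformly convergent expansion $f=\sum_i\alpha_ih_i$ with $\alpha_{2i-1}=\alpha_{2i}$ for all $i$. The coefficients are uniformly bounded linear functionals of $f$.
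\end{theorem}

\begin{proof}
Write the basis of Theorem \ref{thm:main} as $g_i=h_{2i-1}+h_{2i}$, and put $\alpha_{2i-1}=\alpha_{2i}=g_i^*(f)$. The even partial sums converge to $f$. So do the odd ones, because the $h_i$ are uniformly bounded and $g_i^*(f)\to0$. Conversely, any expansion with tied coefficients groups into an expansion in $(g_i)$, which is unique. The last claim is (F1).
\end{proof}

For ReLU and Softplus the ties cannot be dropped, by Theorems \ref{thm:relu} and \ref{thm:softplus}.

Our second application concerns rational functions. \citet{Petrushev} proved that $C[0,1]$ has a basis of rational functions of uniformly bounded degree. His basis is also unconditional in $L^q$, $1<q<\infty$, and in Besov spaces. We do not obtain these extra properties, but we get a small explicit degree.

\begin{theorem}\label{thm:rational}
$C[0,1]$ has a Schauder basis of rational functions of degree at most three.
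\end{theorem}

\begin{proof}
Use the functions $\alpha/(x-t)$, with $\alpha\in\R$ and $t\in\R\setminus[0,1]$, in place of neurons. Expanding at $t=\infty$ shows that a measure annihilating them has all moments zero, so their span is dense. They include the functions of Lemma \ref{lem:embed} for $\kappa(t)=1/(1+t)$. By the last remark of Section \ref{sec:main}, there is a basis whose elements are sums of three of them.
\end{proof}

\section{Conclusion}

Two neurons per basis function suffice for $C([0,1]^d)$ when $d\ge2$, and three suffice when $d=1$, for every nonzero continuous activation that vanishes at $-\infty$ (Theorem \ref{thm:main}). These widths are exact for ReLU (Theorem \ref{thm:relu}). The exact width is two in every dimension for Softplus (Theorem \ref{thm:softplus}), and one for a specially built smooth sigmoidal function (Theorem \ref{thm:sigmoid}).

Our constructions use inner weights that grow very quickly, and they give no rate of approximation. It remains open whether a basis of bounded width in dimension $d\ge2$ can approximate Lipschitz functions at the rate $O(n^{-1/d})$ with its first $n$ elements. The activation in Theorem \ref{thm:sigmoid} is not monotone, and we do not know whether a monotone one can have $W(\sigma,d)=1$ for $d\ge2$.

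\end{document}
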